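\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Limits of the Polynomial Expectation Property\\ for Sorted Max-Polymatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai \cite{dai} showed that Max-Polymatrix games have the polynomial expectation property, and asked how far this extends to similar payoff functions. We answer this for the utilities $\max_r w_r u_{(r)}$, where $u_{(r)}$ is the $r$th largest of a player's $n$ nonnegative edge payoffs. Assuming the almost-everywhere Exponential Time Hypothesis, the property holds if and only if an explicit product $\Phi_n$, read off from the weights, is polynomially bounded. Otherwise, exact expectations require time $\Phi_n^{\Omega(1)}$. When the utility depends on a fixed number $d\ge2$ of interior quantiles and the number of actions is fixed, we compute expectations with $\tilde O(n^d)$ operations. Under the randomized Strong Exponential Time Hypothesis, time $O(n^{d-\varepsilon})$ is impossible already with $d+1$ actions. Both results rest on lower bounds for permanents with repeated columns. The dichotomy also applies to checking whether a product distribution is a correlated equilibrium. We do not claim it for finding an equilibrium.
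\end{abstract}

\section{Background}

We first recall the setting of \cite{pr,dai}, then the known results on order statistics and the hypotheses behind our lower bounds. Logarithms are in base $2$, $\tilde O$ hides polylogarithmic factors, and $[y^\lambda]P$ is the coefficient of $y_1^{\lambda_1}y_2^{\lambda_2}\cdots$ in a polynomial $P$.

\subsection{Correlated Equilibria and Polynomial Expectation}

A \textit{correlated equilibrium} is a distribution over strategy profiles under which no player, having seen only their own recommended action, gains in expectation by changing it. A succinct game has the \textit{polynomial expectation property} if the exact expected utility of a player under a rational product distribution $x=\prod_q x_q$ can be computed in polynomial time. For games with polynomially many players and actions, this property yields a polynomial-time algorithm for finding a correlated equilibrium \cite{pr,jlb}.

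\subsection{Polymatrix Games}

We consider $n+1$ players with at most $m$ actions each, so that a player $p$ has $n$ opponents. Once an action of $p$ is fixed, each action $a$ of an opponent $q$ gives $p$ an \textit{edge payoff} $u_q(a)$. We take these to be nonnegative rationals. The utility of $p$ is a function $f$ of the $n$ realized edge payoffs, which we sort as
\[
u_{(1)}\ge u_{(2)}\ge\dots\ge u_{(n)}.
\]
Ordinary polymatrix games use the sum. Max-Polymatrix uses $u_{(1)}$, and Dai \cite{dai} computes its expectation with $O(n^2m^2\log m)$ operations.

\subsection{Order Statistics and Permanents}\label{sec:prior}

Under a product distribution, the $u_{(r)}$ are order statistics of independent, non-identical variables. The joint distribution function of a fixed number $d$ of them can be evaluated with $O(n^{d+1})$ operations \cite{kvy}. We use the following bound, which takes the spacing of the ranks into account.

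\begin{theorem}[Galgana, Greenwald and Oyakawa \cite{ggo}]\label{thm:ggo}
Consider $n$ independent variables, ranks $0=e_0<e_1<\dots<e_d\le n$, and thresholds $t_1\le\dots\le t_d$. Given each variable's distribution function at the thresholds, a dynamic program computes the probability that the $e_j$th smallest value is at most $t_j$ for all $j$ with $O\big(d^2n\prod_j(e_j-e_{j-1}+1)\big)$ arithmetic operations.
\end{theorem}

Such probabilities are weighted sums of permanents with repeated columns \cite{bb}. If column $j$ of a matrix $(a_{qj})$ is repeated $\lambda_j$ times to form a square matrix, its permanent is
\begin{equation}\label{eq:per}
\Big(\prod_j\lambda_j!\Big)\cdot[y^\lambda]\prod_q\Big(\sum_j a_{qj}y_j\Big).
\end{equation}
Barvinok \cite{barvinok} showed that permanents of fixed rank take polynomial time. Conditional lower bounds are known for unrestricted permanents \cite{dell}, and for counting perfect matchings in graphs of bounded cliquewidth \cite{cm}. The closest result we know for prescribed multiplicities embeds a $k\times k$ permanent into any pattern with $k$ positive multiplicities \cite{grier}, \cite[Lemma 3]{bouland}. That embedding draws no hardness from the sizes of the $\lambda_j$, which is what we will need to do. The product $\prod_j(\lambda_j+1)$ does appear in lower bounds for coherent-state decompositions \cite{rs}, but these constrain only one family of algorithms.

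\subsection{Exponential Time Hypotheses}

Call a CNF formula \textit{sparse} if each clause has between one and three distinct variables and each variable occurs in at most three clauses. For a deterministic algorithm $A$ deciding satisfiability of sparse formulas, let $T_A(N)$ be its worst-case time on formulas with at most $N$ variables. By the sparsification lemma \cite{ipz} and the usual copying of variables, the Exponential Time Hypothesis (ETH) is equivalent to the following statement: for some $\delta>0$, every $A$ has $T_A(N)\ge2^{\delta N}$ for infinitely many $N$. By \textit{almost-everywhere ETH} we mean the stronger statement with ``for all sufficiently large $N$.''

The randomized Strong Exponential Time Hypothesis (SETH) \cite{ip} says that for every $\varepsilon>0$ there is a $k$ for which $k$-SAT has no bounded-error algorithm running in time $O(2^{(1-\varepsilon)N})$. Calabro et al.\ \cite{cikp} show that this implies the same statement for formulas promised to have at most one satisfying assignment.

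\section{Polynomial Expectation Property for Sorted Max-Polymatrix Games}

In \cite[Section 3.1]{dai}, Dai asks which related payoff functions admit an algorithm like the one for the maximum. His example is the sorted linear functions $\sum_r w_ru_{(r)}$. These are all tractable, as we note in Section~\ref{sec:linear}. The boundary of the property appears when this sum is in turn replaced by a maximum:
\[
f_w(u)=\max_{1\le r\le n}w_r\,u_{(r)},\qquad w\in\mathbb Q_{\ge0}^n\setminus\{0\}.
\]
We call the resulting games \textit{Sorted Max-Polymatrix}. The weights $(1,0,\dots,0)$ give Max-Polymatrix. The weights $w_r=r$ give the revenue from the best single price offered to $n$ buyers whose values are the edge payoffs.

Put $w_0=0$, and call a rank $r\ge1$ a \textit{record} if $w_r>w_{r'}$ for all $r'<r$. Since the sorted payoffs are nonincreasing, only records matter in $f_w$. If the records are $r_1<\dots<r_d$ and $r_0=0$, define
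\[
\Phi(w)=\prod_{j=1}^d(r_j-r_{j-1}+1).
\]
A \textit{weight sequence} specifies one vector $w$ for each $n$, computable in time polynomial in $n$. We write $\Phi_n$ for the corresponding value of $\Phi$.

\begin{theorem}\label{thm:dich}
Fix a weight sequence, and consider computing exact expected utilities in its Sorted Max-Polymatrix games. Let $\mathrm{poly}$ denote a polynomial in the input length.
\begin{enumerate}
\item[(a)] There is an algorithm running in time $\Phi_n\cdot\mathrm{poly}$.
\item[(b)] Under ETH, the polynomial expectation property fails if $\log\Phi_n/\log n\to\infty$.
\item[(c)] Under almost-everywhere ETH, there is a constant $\gamma>0$, independent of the weights, such that no deterministic algorithm runs in time $\Phi_n^\gamma\cdot\mathrm{poly}$ unless $\Phi_n=n^{O(1)}$. In particular, the polynomial expectation property holds if and only if $\Phi_n=n^{O(1)}$.
\end{enumerate}
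\end{theorem}

Part (c) uses the stronger hypothesis because $\Phi_n$ may be large only on a very sparse set of lengths. It shows that the number of records alone does not decide tractability:
\begin{center}
\begin{tabular}{lll}
Records & $\Phi$ & Polynomial expectation exactly when\\ \hline
$1,2,3,\dots,d$ & $2^d$ & $d=O(\log n)$\\
$1,4,9,\dots,d^2$ & $2^d\,d!$ & $d=O(\log n/\log\log n)$\\
$2,4,8,\dots,2^d$ & $2^{\Theta(d^2)}$ & $d=O(\sqrt{\log n})$
\end{tabular}
\end{center}

For a fixed number of quantiles we also determine the exponent. Here the input consists only of $p$'s edge payoffs and the product distribution.

\begin{theorem}\label{thm:exp}
Fix $d\ge1$, rationals $0<\alpha_1<\dots<\alpha_d<1$ and integers $0<c_1<\dots<c_d$. Let $f(u)=\max_j c_j\,u_{(\lceil\alpha_jn\rceil)}$.
\begin{enumerate}
\item[(a)] Expected utility can be computed with $\tilde O(m^2n^d)$ ring operations and comparisons of weighted payoffs.
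\item[(b)] If $d\ge2$ and randomized SETH holds, then no bounded-error algorithm computes it exactly in time $O(n^{d-\varepsilon})$ for any $\varepsilon>0$. This holds even with $m=d+1$, integer edge payoffs of constant size, and mixed strategies given by integer frequencies of $O(\log n)$ bits.
\end{enumerate}
\end{theorem}

Part (a) counts operations, while part (b) counts time. The two can also be matched in a single model. For inputs as in (b), let $Z$ be the expected utility multiplied by the product of the players' total frequencies, so that $Z$ is an integer. Our algorithm computes $Z$ modulo a given $O(\log n)$-bit prime in time $\tilde O(n^d)$, and our lower bound applies to this residue as well.

The plan is as follows. We first show that expected utilities determine a permanent whose column multiplicities are the gaps between records. We then show that a column of multiplicity $\lambda_j$ can, on average, hold $\Omega(\log(\lambda_j+1))$ variables of a formula, which gives Theorem~\ref{thm:dich}. For Theorem~\ref{thm:exp}, a different encoding over a prime field raises this to almost $\log n$ variables for each of $d$ columns.

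\subsection{From Expectations to Coefficients}

Choose any $k\ge1$ records $s_1<\dots<s_k$, and put $s_0=0$ and $s_{k+1}=n+1$. Let
\[
\lambda_i=s_i-s_{i-1}-1\quad(1\le i\le k+1),\qquad
\mu_0=1-\max_{i\le k}\ \max_{0\le r<s_i}\frac{w_r}{w_{s_i}}.
\]
The $\lambda_i$ sum to $n-k$, and $\mu_0>0$ because each $s_i$ is a record.

In the \textit{test game}, $p$ has one action and every opponent has actions $1,\dots,k+1$. Action $i\le k$ gives $p$ the edge payoff $v_i=1/w_{s_i}$, and action $k+1$ gives $0$. The opponents' own payoffs are zero. The utility of $p$ is then a function $f(\nu)$ of the numbers $\nu_i$ of opponents playing each action. For linear forms $L_1,\dots,L_n$ in $y_1,\dots,y_{k+1}$, define
\[
E(L_1,\dots,L_n)=\sum_\nu f(\nu)\,[y^\nu]\prod_qL_q .
\]
This is linear in each form. If the forms are nonzero and have nonnegative coefficients, it is an expected utility multiplied by the product of their coefficient sums.

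\begin{lemma}\label{lem:extract}
Let $L_1,\dots,L_{n-k}$ be linear forms over $\mathbb Q(\sqrt{-1})$, and let $P$ be their product.
\begin{enumerate}
\item[(a)] If $s_1,\dots,s_k$ are all of the records, then
\[
E(L_1,\dots,L_{n-k},\,y_1-y_2,\dots,y_k-y_{k+1})=(-1)^{k+1}\mu_0\,[y^\lambda]P.
\]
\item[(b)] For any choice of records, $[y^\lambda]P$ can be computed in polynomial time with an oracle for expected utility in the test game.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bar\nu_i=\nu_1+\dots+\nu_i$. For $t\ge0$, let $\rho_i(t)$ be the least rank $r$ with $w_rv_i>t$, or $\infty$ if there is none. It is nondecreasing in $t$, and it is a record whenever it is finite. Since $v_1>\dots>v_k>0$, we have $u_{(r)}\ge v_i$ exactly when $r\le\bar\nu_i$. Thus $f(\nu)>t$ exactly when $\bar\nu_i\ge\rho_i(t)$ for some $i\le k$, and
\[
f(\nu)=\int_0^\infty\Big(1-\prod_{i=1}^k\mathbf 1[\bar\nu_i<\rho_i(t)]\Big)\,dt.
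\]

Now let $\nu$ count only the first $n-k$ opponents. If, for every $i$, the $i$th of the remaining opponents plays $i+1$, then the $i$th cumulative count is $\bar\nu_i+i-1$. Moving that opponent to action $i$ raises this count by one and changes no other. The forms $y_i-y_{i+1}$ therefore take one finite difference in each cumulative count. The constant $1$ in the integrand cancels, and the $i$th factor becomes
\[
\mathbf 1[\bar\nu_i+i<\rho_i(t)]-\mathbf 1[\bar\nu_i+i-1<\rho_i(t)]=-\mathbf 1[\rho_i(t)=\bar\nu_i+i].
\]
Hence
\begin{equation}\label{eq:diff}
E(L_1,\dots,L_{n-k},\,y_1-y_2,\dots,y_k-y_{k+1})=(-1)^{k+1}\sum_\nu\mu(\nu)\,[y^\nu]P,
\end{equation}
where $\mu(\nu)$ is the length of $\{t\ge0:\rho_i(t)=\bar\nu_i+i\text{ for all }i\le k\}$. Since $\bar\lambda_i+i=s_i$, this set is $[1-\mu_0,1)$ for $\nu=\lambda$. So $\mu(\lambda)=\mu_0$.

If $\mu(\nu)>0$, the numbers $\bar\nu_i+i$ form a strictly increasing sequence of $k$ records. When there are only $k$ records this forces $\nu=\lambda$, proving (a).

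In general, the vectors $\rho(t)$ form a chain in the coordinatewise order. Distinct $\nu$ with $\mu(\nu)>0$ thus have distinct values of $\sum_{i\le k}\bar\nu_i=\sum_i(k+1-i)\nu_i$. Substitute $\tau^{k+1-i}y_i$ for $y_i$ in $L_1,\dots,L_{n-k}$. Then \eqref{eq:diff} becomes a polynomial in $\tau$ of degree at most $kn$, in which one known power of $\tau$ has coefficient $(-1)^{k+1}\mu_0[y^\lambda]P$. We recover it by interpolation.

It remains to evaluate $E$ on forms $A_q+\sqrt{-1}\,B_q$, where $A_q,B_q$ are rational. Its value on the forms $A_q+\xi B_q+\omega\sum_iy_i$ is a polynomial of degree at most $n$ in each of $\xi$ and $\omega$. For $\xi\in\{0,\dots,n\}$ and $n+1$ sufficiently large integers $\omega$ of polynomial length, all coefficients are positive, so the oracle supplies the value. We interpolate and substitute $(\xi,\omega)=(\sqrt{-1},0)$.
\end{proof}

\subsection{Hardness for Arbitrary Multiplicities}

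For a vector $\lambda$ of nonnegative integers, let
\[
H(\lambda)=\sum_j\log(\lambda_j+1)-\max_j\log(\lambda_j+1).
\]

\begin{proposition}\label{prop:coef}
Given $\lambda\in\mathbb Z_{\ge0}^k$ with sum $T$, and a sparse formula with $N$ variables, where $1\le N\le2^{-23}H(\lambda)$, one can construct in time polynomial in $T+k$ linear forms $L_1,\dots,L_T$ over $\mathbb Q(\sqrt{-1})$ such that $[y^\lambda]\prod_qL_q$ is within $1/3$ of the number of satisfying assignments.
\end{proposition}

We will store constraints in the digits of the exponents, as in the classical reduction from Exact Cover to Subset Sum. This produces nonlinear factors, and the next lemma removes them. Passing through powers of linear forms and then factoring univariate polynomials is similar in spirit to a construction of Kumar \cite{kumar}.

\begin{lemma}\label{lem:split}
Let $P\in\mathbb Q[y_1,\dots,y_r]$ with $r\le4$ and $P(0)=1$, and let $D\ge1$. For $\theta=(\theta_2,\dots,\theta_r)\in\{0,\dots,D\}^{r-1}$, put $\ell_\theta=y_1+\theta_2y_2+\dots+\theta_ry_r$. In time polynomial in $D$ and the size of $P$, one can find rational univariate polynomials $P_\theta$ of degree at most $D$, with $P_\theta(0)=1$, such that $P$ and $\prod_\theta P_\theta(\ell_\theta)$ agree in all terms of total degree at most $D$. Over $\mathbb C$, this product splits into at most $(D+1)^4$ affine forms.
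\end{lemma}

\begin{proof}
For $e\le D$, view $\ell_\theta^e$ as a polynomial in $\theta$. It has degree at most $D$ in each coordinate, and its coefficients are nonzero multiples of the monomials of degree $e$ in $y$. By interpolation on the grid, the powers $\ell_\theta^e$ span all homogeneous polynomials of degree $e$. The formal logarithm of $P$ therefore agrees up to degree $D$ with a sum $\sum_\theta h_\theta(\ell_\theta)$, where each $h_\theta$ is a rational polynomial with $h_\theta(0)=0$. Let $P_\theta$ be $\exp(h_\theta)$ truncated at degree $D$. The computation consists of linear algebra and truncated power series in at most four variables, and takes polynomial time. Finally, each $P_\theta$ has at most $D$ linear factors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coef}]
\textit{Step 1: exact cover.} Take one element for each variable $v$, each clause $C$, and each pair $(v,C)$ with $v$ occurring in $C$. This gives at most $7N$ elements. Form the following indexed family of sets.
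\begin{itemize}
\item For each $v$, take $\{v\}$ for the value false, and $\{v\}\cup\{(v,C):v\text{ occurs in }C\}$ for the value true.
\item For each $C$ and each assignment to its variables that satisfies it, take $\{C\}$ together with the pairs $(v,C)$ for which $v$ is assigned false.
\end{itemize}
An exact cover selects one set for each variable and each clause. It covers $(v,C)$ exactly once if and only if the two selections agree on $v$. So exact covers correspond bijectively to satisfying assignments. Each set has at most $4$ elements, and each element lies in at most $7$ sets.

\textit{Step 2: allocating columns.} We find a set $J$ of indices, and integers $b_j\ge1$ for $j\in J$, such that $\sum_{j\in J}b_j\ge7N$ and
\begin{equation}\label{eq:budget}
a_j:=\frac{8^{b_j}-1}{7}\le\lambda_j\quad(j\in J),\qquad
K:=\sum_{j\in J}2^{15b_j}\ \le\ \Lambda:=\sum_{j\notin J}\lambda_j .
\end{equation}
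Sort $\lambda$ in nonincreasing order, so that $H=H(\lambda)=\sum_{j\ge2}\log(\lambda_j+1)$. Call $j$ \textit{large} if $\lambda_j\ge2^{15}$.

Suppose the large indices contribute at least $H/2$ to this sum. Let $J$ consist of the even large indices, which contribute at least $H/4$, and let $b_j=\lfloor\frac1{15}\log\lambda_j\rfloor$. Then $\lambda_j+1\le2^{15(b_j+1)}\le2^{30b_j}$, so $\sum_Jb_j\ge H/120\ge7N$. Also $a_j\le2^{15b_j}\le\lambda_j\le\lambda_{j-1}$ and $j-1\notin J$, which gives \eqref{eq:budget}.

Otherwise, the remaining indices contribute more than $H/2$, and each contributes at most $15$. So $\lambda$ has at least $H/30\ge7N(2^{15}+1)$ positive entries. Let $J$ index any $7N$ of them and put $b_j=1$. Again \eqref{eq:budget} holds.

Now lower the $b_j$ until their sum equals the number of elements, removing $j$ from $J$ if $b_j$ reaches zero. This preserves \eqref{eq:budget}.

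\textit{Step 3: a generating polynomial.} Partition the elements into groups of sizes $b_j$. Give the elements of group $j$ the monomials $y_j^{8^t}$ for $0\le t<b_j$. For a set $S$ in the family, let $Y_S$ be the product of the monomials of its elements. No element is used more than $7$ times, so adding exponents causes no carries in base $8$. The number of exact covers is therefore
\begin{equation}\label{eq:cover}
[y^a]\prod_S(1+Y_S).
\end{equation}

\textit{Step 4: affine factors.} A set $S$ meets at most four groups. Let $D$ be the sum of their $a_j$, and apply Lemma~\ref{lem:split} to $1+Y_S$ in their variables. A monomial of degree above $D$ in these variables does not divide $y^a$, so the replacement leaves \eqref{eq:cover} unchanged.

Charge $S$ to a largest group $j$ that it meets. Then $D+1\le8^{b_j}$, so $S$ contributes at most $2^{12b_j}$ affine factors. At most $7b_j\le2^{3b_j}$ sets meet group $j$. Thus there are at most $K$ factors in all, and we add factors equal to $1$ to make exactly $K$.

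\textit{Step 5: reaching $\lambda$.} Homogenize the $K$ factors with a new variable $y_0$. With $|a|=\sum_Ja_j\le K$, the count \eqref{eq:cover} is now the coefficient of $y_0^{K-|a|}y^a$. Multiply by
\[
y_0^{\Lambda-K+|a|}\prod_{j\in J}y_j^{\lambda_j-a_j},
\]
whose exponents are nonnegative by \eqref{eq:budget}, and substitute $y_0=\sum_{j\notin J}y_j$. We obtain a product of exactly $T$ linear forms. Its coefficient of $y^\lambda$ is the count multiplied by $\Lambda!/\prod_{j\notin J}\lambda_j!$, and we divide one form by this number.

\textit{Step 6: precision.} The only numbers that may be irrational are the at most $T$ values $\zeta$ in the factorizations $P_\theta(t)=\prod(1-\zeta t)$. They are the roots of monic rational polynomials of size $\mathrm{poly}(T)$. So they have modulus at most $2^{\mathrm{poly}(T)}$, and can be approximated, with multiplicity, to $\mathrm{poly}(T)$ bits in polynomial time \cite{pan}. The desired coefficient is a multilinear polynomial in the $\zeta$'s, whose coefficients have absolute sum at most $2^{\mathrm{poly}(T)}$. Hence $\mathrm{poly}(T)$ bits suffice for an error below $1/3$.
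\end{proof}

\subsection{The Dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Fix an action of $p$. The utility takes values among the at most $dnm$ numbers $w_{r_j}u_q(a)$, so it suffices to compute
\[
\Pr[f_w\le t]=\Pr\big[u_{(r_j)}\le t/w_{r_j}\text{ for all }j\big]
\]
at each of them. Apply Theorem~\ref{thm:ggo} with the ranks $n+1-r_d<\dots<n+1-r_1$. The product in its bound is at most $(n+1)\Phi_n$. The entries of its table are probabilities of events determined by the opponents' actions, so they have polynomial length. Averaging over the actions of $p$ proves (a).

For the lower bounds, put
\[
\kappa_n=2^{-24}\log\frac{\Phi_n}{(n+1)^3}.
\]
Suppose $\kappa_n\ge1$. Every factor of $\Phi_n$ is at most $n+1$, so $d\ge4$. Choose every second record, $s_i=r_{2i}$ for $i\le k=\lfloor d/2\rfloor$. With $g_j=r_j-r_{j-1}\ge1$, we have for $i\le k$
\[
\lambda_i+1=g_{2i-1}+g_{2i}\ge\sqrt{(g_{2i-1}+1)(g_{2i}+1)}.
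\]
At most one factor of $\Phi_n$ is left unpaired, and every $\lambda_i+1$ is at most $n+1$. Therefore
\[
H(\lambda)\ge\tfrac12\big(\log\Phi_n-\log(n+1)\big)-\log(n+1)=2^{23}\kappa_n .
\]
By Proposition~\ref{prop:coef} and Lemma~\ref{lem:extract}(b), any sparse formula with $N\le\kappa_n$ variables can be decided in time $\mathrm{poly}(n)$, given an oracle for expected utility with $n$ opponents.

Given an expectation algorithm, let $A$ be the satisfiability algorithm that tries $n=1,2,\dots$ until $\kappa_n\ge N$ and then runs this reduction. If $\Phi_n$ is not polynomially bounded, then $\kappa_n$ is unbounded and $A$ always halts.

In case (b), $\kappa_n/\log n\to\infty$, so $A$ stops at some $n=2^{o(N)}$. A polynomial-time expectation algorithm would give $T_A(N)=2^{o(N)}$, contradicting ETH.

In case (c), let $\gamma=2^{-25}\delta$, with $\delta$ from the hypothesis. Suppose that the ratio $\log\Phi_n/\log(n+1)$ is unbounded and that expectations take time $\Phi_n^\gamma\cdot\mathrm{poly}$. Consider the infinitely many $n^*$ at which the ratio exceeds all its earlier values. Along these lengths the ratio tends to infinity, and $\Phi_n\le\Phi_{n^*}$ for all $n\le n^*$. Put
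\[
N^*=\lfloor\kappa_{n^*}\rfloor=(2^{-24}-o(1))\log\Phi_{n^*}.
\]
On formulas with at most $N^*$ variables, $A$ stops at some $n\le n^*$. Hence
\[
T_A(N^*)\le\Phi_{n^*}^\gamma\,\mathrm{poly}(n^*)=2^{(\delta/2+o(1))N^*}
\]
for infinitely many $N^*$, contradicting almost-everywhere ETH.
\end{proof}

\subsection{An Algorithm for Fixed Quantiles}

Evaluating each threshold separately would lose a factor of $n$. Algorithm~\ref{alg:fast} avoids this by using the fact that consecutive thresholds differ in only one opponent.

\begin{proof}[Proof of Theorem~\ref{thm:exp}(a)]
Put $r_j=\lceil\alpha_jn\rceil$ and fix an action of $p$. Sort the numbers $c_ju_q(a)$, with multiplicity, as $t_1\le\dots\le t_R$, where $R\le dnm$, and put $t_0=0$. Each entry belongs to a pair $(q,a)$. The \textit{class} of $(q,a)$ at step $h$ is one plus the number of its entries among $t_1,\dots,t_h$. With the convention $y_{d+1}=1$, define
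\[
L_{q,h}=\sum_ax_q(a)\,y_{\text{class of }(q,a)\text{ at step }h},\qquad
P=\sum_{h=0}^{R-1}(t_{h+1}-t_h)\prod_qL_{q,h}.
\]
Each step changes one form by a constant number of operations, so we can list and store all of the changes.

For $t_h\le t<t_{h+1}$, we have $c_ju_q(a)>t$ exactly when the class of $(q,a)$ is at most $j$. So $f>t$ exactly when, for some $j$, at least $r_j$ opponents play actions of class at most $j$. Since $\mathbb E[f]=\int_0^\infty\Pr[f>t]\,dt$, the expectation is the sum of $[y^\nu]P$ over those $\nu$ with $\bar\nu_j\ge r_j$ for some $j$.

For an interval $I$ of steps, let $V(I)$ be the set of opponents owning an entry $t_h$ with $h-1,h\in I$. Then $|V(I)|<|I|$, and every other opponent has a constant form $L_{q,I}$ on $I$. Define
\[
P_I=\sum_{h\in I}(t_{h+1}-t_h)\prod_{q\in V(I)}L_{q,h}.
\]
For a single step this is $t_{h+1}-t_h$. If $I$ is split into halves $I_1,I_2$, then
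\begin{equation}\label{eq:rec}
P_I=P_{I_1}\prod_{q\in V(I)\setminus V(I_1)}L_{q,I_1}\;+\;P_{I_2}\prod_{q\in V(I)\setminus V(I_2)}L_{q,I_2}.
\end{equation}
Polynomials of degree $s$ in $d$ variables can be multiplied with $\tilde O(s^d)$ ring operations, by Kronecker substitution and \cite{ck}. A product tree multiplies $s$ affine forms within the same bound. So the whole recursion computes $P_I$ with $\tilde O(|I|^d)$ operations. The steps split into at most $dm$ intervals of length at most $n$, and each contributes $P_I\prod_{q\notin V(I)}L_{q,I}$ to $P$. This costs $\tilde O(mn^d)$ for each action of $p$.
\end{proof}

\begin{algorithm}[ht]
\caption{Expected Utility for $d$ Quantiles}\label{alg:fast}
\begin{algorithmic}
\State \textbf{Input:} edge payoffs of player $p$, product distribution $x$
\For{each action $i$ of $p$}
\State Sort the thresholds $t_h$ and store the changes to the forms $L_{q,h}$
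\State Split $\{0,\dots,R-1\}$ into at most $dm$ intervals of length at most $n$
\State Compute $P_I$ for each interval $I$ by \eqref{eq:rec}
\State $P\gets\sum_IP_I\prod_{q\notin V(I)}L_{q,I}$
\State $E_i\gets$ sum of $[y^\nu]P$ over all $\nu$ with $\bar\nu_j\ge r_j$ for some $j$
\EndFor
\State \Return $\sum_ix_p(i)E_i$
\end{algorithmic}
\end{algorithm}

The algorithm never divides. Run with frequencies in place of probabilities, it returns $Z$, and all arithmetic after the sorting can be done modulo a prime.

\subsection{Optimality of the Exponent}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(b)]
We may assume $\varepsilon<1$. An exact expectation gives $Z$ after a multiplication by an integer of $O(n\log n)$ bits. So it suffices to rule out computing $Z$ modulo a given $O(\log n)$-bit prime in time $\tilde O(n^{d-\varepsilon})$. Fix $\eta\in(0,1)$ such that
\begin{equation}\label{eq:eta}
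\Big(1-\frac\varepsilon d\Big)\frac{1+\eta}{1-\eta}<1.
\end{equation}
Fix any $k$, and take a $k$-CNF formula with $N$ variables, $M=O(N^k)$ clauses, and at most one satisfying assignment. Constants below may depend on $k$.

\textit{Step 1: encoding assignments.} Choose distinct primes $\pi_1,\dots,\pi_k$ with $\sum_i1/\pi_i\le\eta$, and let $W$ be their product. Choose an integer $b$ with $\log d\le\eta b$, and let $B=d\,2^b$. Call an integer position a \textit{hole} if some $\pi_i$ divides it. Among the positions $1,\dots,h$, at least $(1-\eta)h$ are not holes. Take
\[
h=\Big\lceil\frac{\lceil N/d\rceil}{(1-\eta)b}\Big\rceil.
\]
Split the variables into $d$ blocks of size at most $\lceil N/d\rceil$. We encode an assignment to block $j$ as an integer $X_j$ in base $B$. Each position in $1,\dots,h$ that is not a hole stores up to $b$ variables, as the bits of a digit below $2^b$. All unused bits and all other digits are zero. Let $D_j$ be the set of these encodings.

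\textit{Step 2: reading a clause with one linear form.} Suppose the $i$th variable of a clause $C$ is stored in block $j(i)$ at position $t_i$. By the Chinese remainder theorem, there are $\sigma_1,\dots,\sigma_d\in\{0,\dots,W-1\}$ such that, for every $i$,
\[
\sigma_{j(i)}\equiv0\pmod{\pi_i},\qquad\sigma_j\equiv t_i\pmod{\pi_i}\quad\text{for }j\ne j(i).
\]
Let $\ell_C(X)=\sum_jB^{\sigma_j}X_j$. On valid encodings this sum has no carries, since $d(2^b-1)<B$. Consider its digit at position $t_i+\sigma_{j(i)}$. A block $j\ne j(i)$ contributes its digit at position $t_i+\sigma_{j(i)}-\sigma_j$. That position is divisible by $\pi_i$, so the contribution is zero. The digit of $\ell_C(X)$ therefore equals the digit of $X_{j(i)}$ that stores the $i$th variable. Thus $\ell_C(X)$ displays every variable of $C$ at a known bit of a known digit.

All encodings, and the values of $\ell_C$ on them, are below $B^{h+W}$. Find a prime $Q$ with $B^{h+W}<Q\le2B^{h+W}$ by sieving. Since $\log B\le(1+\eta)b$,
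\begin{equation}\label{eq:Q}
\log Q\le\frac{1+\eta}{1-\eta}\cdot\frac Nd+O(1).
\end{equation}
Let $A_C$ be the set of integers in $\{0,\dots,Q-1\}$ whose designated bits satisfy $C$.

\textit{Step 3: a product of affine forms.} With $a$ ranging over $\{0,\dots,Q-1\}$, define
\[
F(y_1,\dots,y_d)=\prod_{j=1}^d\ \prod_{a\notin D_j}(y_j+Q-a)\ \cdot\ \prod_C\ \prod_{a\notin A_C}\big(\ell_C(y)+Q-a\big).
\]
This has $K\le(d+M)Q$ factors, each nonzero and with integer coefficients in $[0,Q]$. They can be listed in time $Q\cdot\mathrm{poly}(N)$. For $X\in\{0,\dots,Q-1\}^d$, we have $F(X)\not\equiv0\pmod Q$ exactly when $X$ encodes a satisfying assignment. There is at most one such $X$, so the formula is satisfiable exactly when $\sum_XF(X)\not\equiv0\pmod Q$.

We now use the identity behind the Chevalley--Warning theorem. The sum $\sum_{a=0}^{Q-1}a^e$ is $-1$ modulo $Q$ if $e$ is a positive multiple of $Q-1$, and $0$ otherwise. Hence
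\[
\sum_XF(X)\equiv(-1)^d\sum_e[y^e]F\pmod Q,
\]
where $e$ ranges over vectors of positive multiples of $Q-1$ with sum $|e|\le K$. There are at most $(2(d+M))^d=\mathrm{poly}(N)$ such vectors.

\textit{Step 4: reading the coefficients from the game.} For large $n$, our utility is $f_w$ with records $r_j=\lceil\alpha_jn\rceil$ and weights $w_{r_j}=c_j$. Use all $d$ records in the test game. Each of $\lambda_1,\dots,\lambda_{d+1}$ is $\Omega(n)$, so we can choose $n=\Theta((d+M)Q)$ with all $\lambda_i\ge K$.

For each $e$, homogenize the factors of $F$ with $y_{d+1}$, and put $e_{d+1}=K-|e|$. Append $\lambda_i-e_i$ copies of the form $y_i$ for every $i\le d+1$. This gives $n-d$ forms whose product has $[y^e]F$ as its coefficient of $y^\lambda$. Expanding the $d$ differences in Lemma~\ref{lem:extract}(a) expresses $\mu_0[y^e]F$ as a signed sum of $2^d$ values of $E$. All forms in these values are nonzero and have nonnegative integer coefficients of $O(\log n)$ bits, which we use as frequencies.

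Multiply the edge payoffs by $c_1\cdots c_d$ to make them integers. The signed sum of the $2^d$ corresponding values of $Z$ is then $c_1\cdots c_d\,\mu_0\,[y^e]F$. Here $\mu_0=1-\max_{j<d}c_j/c_{j+1}$, so the multiplier is a fixed positive integer, and is invertible modulo $Q$ for large $N$.

Thus $\mathrm{poly}(N)$ values of $Z$ modulo $Q$ decide the formula. Repeating each call $O(\log N)$ times controls the error of a randomized algorithm. By \eqref{eq:Q}, the total time is
\[
\mathrm{poly}(N)\,Q^{d-\varepsilon}\le\mathrm{poly}(N)\cdot2^{\left(1-\frac\varepsilon d\right)\frac{1+\eta}{1-\eta}N}.
\]
By \eqref{eq:eta}, the coefficient of $N$ is below $1$, and it does not depend on $k$. Together with \cite{cikp}, this contradicts randomized SETH.
\end{proof}

\section{Extensions and Future Directions}

\subsection{Sorted Linear Payoff Functions}\label{sec:linear}

Sorted linear functions avoid our lower bounds because linearity of expectation treats each rank separately. That they take polynomial time already follows from the known algorithms for a single order statistic in Section~\ref{sec:prior}. Algorithm~\ref{alg:fast} gives more. If $\nu(t)$ edge payoffs exceed $t$, then
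\[
\sum_rw_ru_{(r)}=\int_0^\infty\big(w_1+\dots+w_{\nu(t)}\big)\,dt.
\]
So, with $P$ computed for $d=1$ and $c_1=1$, the expectation is $\sum_\nu(w_1+\dots+w_\nu)[y_1^\nu]P$. This takes $\tilde O(m^2n)$ operations for arbitrary weights, which is nearly linear in the size of $p$'s payoff tables.

\subsection{Permanents and Order Statistics}

Consider any polynomial-time computable sequence of multiplicity vectors $\lambda$, one of sum $n$ for each $n$. Under almost-everywhere ETH, permanents over $\mathbb Q(\sqrt{-1})$ with these column multiplicities can be computed in polynomial time if and only if $\prod_j(\lambda_j+1)=n^{O(1)}$. For the algorithm, multiply out \eqref{eq:per} and discard the monomials that do not divide $y^\lambda$. For the converse, repeat the proof of Theorem~\ref{thm:dich}(c) with this product in place of $\Phi_n$, using Proposition~\ref{prop:coef} directly.

Similarly, fix $d\ge2$ and assume randomized SETH. The proof of Theorem~\ref{thm:exp}(b) rules out time $O(n^{d-\varepsilon})$ for the permanent of an $n\times n$ matrix given by $d+1$ columns of $O(\log n)$-bit nonnegative integers and their multiplicities. It does the same for the exact joint distribution function of $d$ order statistics. Indeed, the utility in the test game takes at most $d^2+1$ values, so its expectation is determined by constantly many values of that function.

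\subsection{Verifying and Finding Correlated Equilibria}

Dai \cite[Section 3.2]{dai} suggests that in some games it may be easier to verify the equilibrium inequalities than to compute expectations. This does not happen in Sorted Max-Polymatrix. To find the expected utility of an action $i$, give $p$ one alternative action, all of whose edge payoffs equal $v/\max_rw_r$ for some $v\ge0$. Its utility is always $v$. Give all opponents zero payoffs. The product distribution in which $p$ plays $i$ and the opponents follow $x$ is then a correlated equilibrium exactly when the expected utility of $i$ is at least $v$. This expectation has a known denominator of polynomial length, so binary search on $v$ finds it. Conversely, expectations suffice to check the inequalities for a product distribution. Under almost-everywhere ETH, checking a product distribution therefore takes polynomial time exactly when $\Phi_n=n^{O(1)}$.

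When $\Phi_n=n^{O(1)}$, Theorem~\ref{thm:dich}(a) and \cite{pr,jlb} also give a correlated equilibrium in polynomial time. For the remaining weights, our lower bounds rule out the route through exact expectations, but they do not show that finding an equilibrium is hard. Whether some other method succeeds, for instance when $w_r=r$, is a question we leave open.

\begin{thebibliography}{99}

\bibitem{dai} H. Dai. Polynomial expectation property for max-polymatrix games. arXiv:2506.01343, 2025.

\bibitem{pr} C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. \emph{Journal of the ACM}, 55(3), 2008.

\bibitem{jlb} A. X. Jiang and K. Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. \emph{Games and Economic Behavior}, 91, 2015.

\bibitem{kvy} H. M. Kiah, A. Vardy, and H. Yao. Computing permanents on a trellis. arXiv:2107.07377, 2021.

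\bibitem{ggo} R. Galgana, A. Greenwald, and T. Oyakawa. A dynamic programming algorithm to compute joint distribution of order statistics on graphs. arXiv:2111.10939, 2021.

\bibitem{bb} R. B. Bapat and M. I. Beg. Order statistics for nonidentically distributed variables and permanents. \emph{Sankhy\=a, Series A}, 51(1), 1989.

\bibitem{barvinok} A. I. Barvinok. Two algorithmic results for the traveling salesman problem. \emph{Mathematics of Operations Research}, 21(1), 1996.

\bibitem{dell} H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahl\'en. Exponential time complexity of the permanent and the Tutte polynomial. \emph{ACM Transactions on Algorithms}, 10(4), 2014.

\bibitem{cm} R. Curticapean and D. Marx. Tight conditional lower bounds for counting perfect matchings on graphs of bounded treewidth, cliquewidth, and genus. In \emph{SODA}, 2016.

\bibitem{grier} D. Grier, D. J. Brod, J. M. Arrazola, M. B. de Andrade Alonso, and N. Quesada. The complexity of bipartite Gaussian boson sampling. \emph{Quantum}, 6, 2022.

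\bibitem{bouland} A. Bouland, D. Brod, I. Datta, B. Fefferman, D. Grier, F. Hern\'andez, and M. Oszmaniec. Complexity-theoretic foundations of BosonSampling with a linear number of modes. arXiv:2312.00286, 2023.

\bibitem{rs} O. Reardon-Smith. Exponential lower bounds on ranks in fermionic and bosonic linear optics. arXiv:2610.03699, 2026.

\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem{ip} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2), 2001.

\bibitem{cikp} C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. \emph{Journal of Computer and System Sciences}, 74(3), 2008.

\bibitem{kumar} M. Kumar. On the power of border of depth-3 arithmetic circuits. \emph{ACM Transactions on Computation Theory}, 12(1), 2020.

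\bibitem{pan} V. Y. Pan. Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding. \emph{Journal of Symbolic Computation}, 33(5), 2002.

\bibitem{ck} D. G. Cantor and E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. \emph{Acta Informatica}, 28(7), 1991.

\end{thebibliography}
\end{document}
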